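# Distribution-Free Confidence Sets for Nonlinear Kalman Smoothers With Symmetric or Exchangeable Measurement Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—Robust Kalman smoothers are used when the measurement noise distribution is unknown, yet the usual error bars require that distribution. This paper constructs finite-sample confidence sets that do not. The state may be any process whose law can be simulated, and the measurement function may be nonlinear. The additive noise must be independent of the state and either sign-symmetric or exchangeable. No moments and no ground-truth data are needed. A simulated trajectory is scrambled and added to the real data, and the smoother's error on it calibrates the error on the real trajectory. With $B$ repetitions, the resulting interval for any function of the state misses with probability at most $2/(B+1)$, whatever smoothing algorithm is used. Under further conditions on the noise, the sets attain the usual entropy rate in nonlinear models, and the $\ell_1$-Laplace smoother gives intervals of optimal order for a densely sampled diffusive output with arbitrarily large outliers. For linear models with Gaussian process noise and symmetric measurement noise, a second construction discards only an arbitrarily small fraction of the data in each run, at the price of more runs. Under Gaussian noise its length is asymptotically optimal, including the constant, at low leverage and high confidence.**

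***Index Terms*—Confidence intervals, distribution-free inference, Kalman smoothing, reverse hypercontractivity, robust statistics.**

## I. Introduction

A Kalman smoother estimates the states in the model
$$x_k=g_k(x_{k-1})+w_k,\qquad z_k=h_k(x_k)+v_k,\qquad k=1,\dots,N. \tag{1}$$
When the functions are linear and the noise is Gaussian with known covariances, it also reports how accurate the estimate is. Robust smoothers give up this second output. The $\ell_1$-Laplace smoother of Aravkin, Bell, Burke, and Pillonetto [1] fits nonlinear models well in the presence of large outliers, but it returns only a point estimate.

The authors of [1] close by noting that Monte Carlo smoothers, such as [10], provide confidence intervals, and they ask whether their method can supply proposal densities for them. Even an exact posterior sampler would leave a difficulty. The Laplace density is a working model, and the outliers in the experiments of [1] deliberately do not follow it. A posterior interval computed from the wrong noise distribution has no coverage guarantee.

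Existing guarantees need other information. Schick and Mitter [17] assume a known contaminating distribution. Chen, Koehler, Moitra, and Yau [7] allow adversarial outliers, and bound the excess risk for uniformly stable, observable linear systems with known nominal noise. Conformal prediction, recently applied to Kalman filters in [19], calibrates on examples for which the truth is known. Sign-perturbed sums [8] give exact regions under symmetric noise, but for an entire parameter vector, which here would be the whole trajectory.

This paper obtains confidence sets from a single record without knowing the noise distribution. We simulate a second trajectory, scramble its outputs by random signs or a random permutation, and add them to the data. Unscrambling the sum exchanges the roles of the two trajectories and preserves the law of the noise. The smoother's error on the simulated trajectory, which can be observed, therefore has the same law as its error on the real one. The results are as follows.

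1) *Coverage* (Theorem 3.1). For any simulable state process, and any sign-symmetric or exchangeable noise independent of it, 39 repetitions give a 95% interval. The smoother may be misspecified or may stop at a poor local minimum.

2) *Size* (Theorems 4.1 and 4.2). Coverage alone could be had by ignoring the data. For independent scalar noise with enough mass near zero, we prove an entropy rate for general nonlinear models when the noise density is bounded, and a horizon-free length bound for the $\ell_1$-Laplace smoother when the output is diffusive and the noise is symmetric.

3) *Little redundancy* (Theorem 5.1). In linear models with Gaussian process noise and symmetric measurement noise, coverage holds for every odd equivariant estimator when each run keeps a fraction $1-\eta$ of the data, for any $0<\eta\le1/2$.

4) *Optimality* (Theorems 6.1 and 6.2). In linear Gaussian models we bound the length of every distribution-free interval from below, and match the bound at low leverage and high confidence.

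Several ideas are borrowed. Calibrating by the error on a simulated trajectory is the idea of the simulation smoother [9], which needs the noise distribution. Exchanging a real object with a synthetic one is the idea of knockoffs [2]. The counting argument in Theorem 3.1 is that of the jackknife+ [3]. The closest work is by Guan [11], who combined that argument with a regression on original and permuted covariates to test a coefficient in a linear model; see also [20]. Half-sample intervals for location go back to Hartigan [12], and ensembles with resampled data and randomized priors appear in [15]. The HulC [13] handles general median-unbiased estimators at level $1-\delta$ by splitting the data into about $\log_2(2/\delta)$ parts. To our knowledge, the construction for nonlinear latent states and the guarantee for subsamples larger than one half are new.

Section II states the model and Section III proves coverage. Section IV bounds the size of the sets. Section V treats linear models, and Section VI compares the intervals with the best possible ones.

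## II. Smoother Model With Unknown Measurement Noise

Let $x$, $z$, $v$, and $h(x)$ denote the stacked vectors in (1), so that $z=h(x)+v\in\mathbf R^M$. All functions below are assumed measurable.

*Assumption 2.1:* The function $h$ is known, and independent samples can be drawn from the law of $x$. The noise $v$ is independent of $x$. There is a known finite group $\mathcal G$ of $M\times M$ matrices such that $\Gamma v$ has the law of $v$ for every $\Gamma\in\mathcal G$.

Two groups are of particular interest.

- **(S)** *Symmetric noise.* Here $(\Gamma v)_k=s_kv_k$ with $s_k=\pm1$. This includes independent symmetric $v_k$ with different distributions, such as the normal mixtures in [1]. The magnitudes may also be dependent, so outliers can come in bursts.
- **(E)** *Exchangeable noise.* Here $\Gamma$ permutes the time points. This includes independent $v_k$ with any common distribution, so outliers can be one-sided.

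Let $x'$ be an independent copy of $x$, and let $\Gamma$ be an independent uniform element of $\mathcal G$. The *two-trajectory problem* is to estimate $x$, or a function of it, from $\Gamma$ and
$$y=h(x)+\Gamma h(x')+v. \tag{2}$$
The trajectory $x'$ is withheld from the estimator. We write $\mathcal A(y,\Gamma)$ for the output of an arbitrary estimator. If it is randomized, one independent seed is used for all calls.

*Remark 2.1 (The $\ell_1$-Laplace Smoother):* Under (S), (2) is again a model of the form (1), with state $(x_k,x_k')$. For working covariances $Q_k$ and $R_k$, the objective of [1] is
$$\sqrt2\sum_k\big\|R_k^{-1/2}[y_k-h_k(x_k)-s_kh_k(x_k')]\big\|_1+V(x)+V(x'),$$
where $V(x)=\frac12\sum_k\|Q_k^{-1/2}[x_k-g_k(x_{k-1})]\|^2$. The algorithm of [1] applies, and each interior point iteration still costs a number of operations linear in $N$. Under (E) the joint problem is not block tridiagonal, although each trajectory's subproblem is.

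## III. Confidence Sets by Injection

*Algorithm 3.1: The Injection Smoother:*

1) (Simulate) For $b=1,\dots,B$, independently draw $x^b$ from the law of $x$ and $\Gamma_b$ uniformly from $\mathcal G$.

2) (Inject) Set $y^b=z+\Gamma_bh(x^b)$.

3) (Smooth) Compute $\hat a_b=\mathcal A(y^b,\Gamma_b)$ and $\hat a_b'=\mathcal A(\Gamma_b^{-1}y^b,\Gamma_b^{-1})$.

4) (Calibrate) Given a real-valued loss $L$ and an integer $j\ge0$, return
$$\mathcal C=\{\xi:\ L(\hat a_b,\xi)\le L(\hat a_b',x^b)\text{ for more than }j\text{ values of }b\}.$$

When $\mathcal A$ estimates a real quantity $\theta(x)$, we also define
$$\theta_b=\hat a_b-\hat a_b'+\theta(x^b),\qquad I=[\min_b\theta_b,\ \max_b\theta_b]. \tag{3}$$

*Theorem 3.1:* Under Assumption 2.1, for every estimator, every loss, and every function $\theta$,
$$\mathbf P(x\notin\mathcal C)\le\frac{2j+1}{B+1},\qquad \mathbf P(\theta(x)\notin I)\le\frac2{B+1}.$$

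*Proof:* Condition on the seed, if any. Let $U_0$ be uniform on $\mathcal G$ and independent of everything else. Put
$$x^0=x,\qquad v^\circ=U_0^{-1}v,\qquad U_b=\Gamma_b^{-1}U_0.$$
Given $U_0$, the vector $v^\circ$ has the law of $v$, and $U_1,\dots,U_B$ are independent and uniform. Hence the pairs $(x^i,U_i)$, $0\le i\le B$, are independent and identically distributed, and independent of $v^\circ$.

For $i\ne l$ define
$$y^{il}=h(x^i)+U_iU_l^{-1}h(x^l)+U_iv^\circ,\qquad S_{il}=L\big(\mathcal A(y^{il},U_iU_l^{-1}),\,x^i\big).$$
Since $U_0U_b^{-1}=\Gamma_b$, we have $y^{0b}=y^b$ and $y^{b0}=\Gamma_b^{-1}y^b$. Therefore
$$S_{0b}=L(\hat a_b,x),\qquad S_{b0}=L(\hat a_b',x^b). \tag{4}$$

Call an index $i$ *extreme* if $S_{il}\le S_{li}$ for at most $j$ indices $l\neq i$. By (4), $x\notin\mathcal C$ exactly when $0$ is extreme.

Suppose there are $e$ extreme indices. For each pair of them, at least one of $S_{il}\le S_{li}$ and $S_{li}\le S_{il}$ holds. Thus $e(e-1)/2\le ej$, and so $e\le2j+1$. The law of the array $(S_{il})$ is invariant under relabeling, so all $B+1$ indices are equally likely to be extreme. This proves the first bound.

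For the second, take $j=0$ and $L(\hat a,\xi)=\hat a-\theta(\xi)$. Then $x\notin\mathcal C$ means $\theta(x)<\min_b\theta_b$. The loss $-L$ treats the other endpoint. ∎

*Corollary 3.1:* Let $\theta$ take values in a space with a pseudometric $d$, and let $L(\hat a,\xi)=d(\hat a,\theta(\xi))$. Suppose that, for the actual noise distribution, the error of $\mathcal A$ in problem (2) exceeds $r$ with probability at most $\alpha$. Then, with probability at least $1-2B\alpha$, every $\xi\in\mathcal C$ satisfies $d(\theta(\xi),\theta(x))\le2r$. For real $\theta$ with the usual distance, the same bound holds for every point of $I$.

*Proof:* By the preceding proof, each of the $2B$ errors in (4) has the law of the error in (2). Apply the union bound and the triangle inequality. ∎

The procedure does not use $r$. Its output is small whenever the estimator is accurate in (2), and it remains valid when the estimator is not.

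*Remark 3.1 (Simultaneous Bands):* Take $j=0$ and let $L$ be the largest error over all time points. Then $B=19$ gives a 95% set for the whole trajectory, for every $N$.

*Remark 3.2 (Tuning):* The intervals from $m$ different estimators all cover with probability at least $1-2m/(B+1)$. One may therefore try several penalties or covariances and report the shortest interval. The choice can differ between time points.

*Remark 3.3 (Half-Sampling):* Under (S), let $K=\{k:s_k=-1\}$. The data $y_K$ measure $h(x)-h(x')$. If $f(K,y_K)$ estimates $\theta(x)-\theta(x')$ and is odd in $y_K$, then $\mathcal A=f/2$ gives
$$\theta_b=\theta(x^b)+f\big(K_b,[z-h(x^b)]_{K_b}\big). \tag{5}$$
In a linear model with Gaussian process noise, this is one run of the original smoother on a random half of the data, with a perturbed prior mean and with $Q_k$ doubled. In a nonlinear model the other half, which measures $h(x)+h(x')$, is generally needed as well.

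## IV. Size of the Confidence Sets

Measurements are scalar in this section. The assumptions made here affect only the size of the sets.

### A. General Nonlinear Models

Let $\chi(t)$ denote $t$ clipped to $[-1,1]$. For $u\in\mathbf R^N$ define the subadditive function
$$|u|_c=\Big(\sum_k\chi(u_k)^2\Big)^{1/2}.$$
Put $|u|_*=|u|_c$ under (S), and $|u|_*=\inf_{\kappa\in\mathbf R}|u+\kappa\mathbf 1|_c$ under (E). The offset is needed because a permutation cannot show which trajectory a constant belongs to.

*Theorem 4.1:* Let Assumption 2.1 hold with (S) or (E). Suppose the $v_k$ are independent with median zero, and have densities that are at most $\Lambda$ everywhere and at least $\beta>0$ on $[-1,1]$, where $\Lambda\ge1$. Let $\mathcal U\subset\mathbf R^N$ be a finite set with
$$\mathbf P\Big(\min_{u\in\mathcal U}|h(x)-u|_c>\varepsilon\sqrt N\Big)\le\pi .$$
Use the loss $L(\hat u,\xi)=|\hat u-h(\xi)|_*$. There is an estimator, depending only on $\mathcal U$, such that for $0<\alpha<1$, with probability at least $1-\alpha-4B\pi$, every $\xi\in\mathcal C$ satisfies
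$$\frac{|h(\xi)-h(x)|_*}{\sqrt N}\le C\left(\varepsilon+\sqrt{\frac{\log|\mathcal U|+\log(8B/\alpha)}{N}}\right).$$
The constant $C$ depends only on $\beta$ and $\Lambda$.

This is the usual entropy rate for estimating a single trajectory. It does not depend on the amplitude of the injected signal. The estimator is a testing estimator in the tradition of Le Cam and Birgé [4], and it is not claimed to be computationally efficient.

*Proof:* The candidate fits in (2) are $f=u+\Gamma u'$ with $u,u'\in\mathcal U$. For two candidates define
$$T(f,g)=\frac{\sum_k\chi(g_k-f_k)\operatorname{sign}(y_k-f_k)}{|g-f|_c},\qquad T(f,f)=0.$$
Let $\hat f=\hat u+\Gamma\hat u'$ minimize $\max_gT(f,g)$, and return $\hat u$.

Condition on $x$ and $x'$. Except with probability $2\pi$, their outputs are within $\varepsilon\sqrt N$ of points $\bar u,\bar u'\in\mathcal U$, chosen without reference to $\Gamma$. Put
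$$f^*=h(x)+\Gamma h(x'),\qquad \bar f=\bar u+\Gamma\bar u',\qquad \ell=\log(8B|\mathcal U|^4/\alpha).$$
Then $|f^*-\bar f|_c\le2\varepsilon\sqrt N$.

We first bound the error in the sum of the two outputs. Given $\Gamma$, Hoeffding's inequality puts every $T(f,g)$ within $\sqrt{2\ell}$ of its mean, except with probability $2|\mathcal U|^4e^{-\ell}$. That mean is
$$\frac{\sum_k\chi(g_k-f_k)\,\psi_k(f^*_k-f_k)}{|g-f|_c},\qquad \psi_k(t)=\mathbf E\operatorname{sign}(v_k+t).$$
The assumptions give
$$\psi_k(0)=0,\qquad \chi(t)\psi_k(t)\ge2\beta\chi(t)^2,\qquad |\psi_k(t)-\psi_k(t')|\le2\Lambda|\chi(t-t')|.$$
By the Cauchy–Schwarz inequality, replacing $f^*$ with $\bar f$ changes the mean by at most $4\Lambda\varepsilon\sqrt N$. After this replacement, the mean is zero if $f=\bar f$, and is at least $2\beta|\bar f-f|_c$ if $g=\bar f$. With $\rho=\sqrt{2\ell}+4\Lambda\varepsilon\sqrt N$, it follows that
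$$2\beta|\hat f-\bar f|_c-\rho\le T(\hat f,\bar f)\le\max_gT(\bar f,g)\le\rho .$$
Hence $|\hat f-\bar f|_c\le\rho/\beta$.

We now separate the two outputs. Fix $u,u'\in\mathcal U$ and set
$$e=u-\bar u,\qquad e'=u'-\bar u',\qquad X=|e+\Gamma e'|_c^2 .$$
Under (S), one of $|e_k\pm e_k'|$ is at least $|e_k|$, so $\mathbf EX\ge|e|_*^2/2$. Under (E),
$$\mathbf EX=\frac1N\sum_l|e+e_l'\mathbf 1|_c^2\ge|e|_*^2 .$$
In both cases,
$$\mathbf P(|X-\mathbf EX|\ge t)\le2\exp\Big(-\frac{t^2}{4\mathbf EX+2t}\Big).$$
Under (S) this follows from Bernstein's inequality. Under (E) it is [6, Prop. 1.1], which applies to $\sum_kc_{k,\sigma(k)}$ for any $c_{kl}\in[0,1]$ and a uniform permutation $\sigma$. Taking $t=\mathbf EX/2$ shows that $\mathbf EX\le2X+20\ell$ except with probability $2e^{-\ell}$. A union bound over $(u,u')$ gives
$$|\hat u-\bar u|_*^2\le4\rho^2/\beta^2+40\ell .$$
The total failure probability is at most $2\pi+\alpha/(2B)$. Add $|\bar u-h(x)|_*\le\varepsilon\sqrt N$ and apply Corollary 3.1. ∎

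### B. The $\ell_1$-Laplace Smoother

Let $u_k=h_k(x_k)$, and let $u_0$ be a constant. Suppose that for some $0<q\le1$ and all real $\lambda$,
$$\mathbf E\big[e^{\lambda(u_k-u_{k-1})}\mid x_1,\dots,x_{k-1}\big]\le\exp\big(|\lambda|q^{3/2}+\lambda^2q^2/2\big). \tag{6}$$
For example, consider the Euler scheme for a nonlinear diffusion with bounded coefficients and a known initial state, observed through a fixed function with bounded first and second derivatives. Then (6) holds for small time steps $\Delta t$, with $q$ of order $\sqrt{\Delta t}$.

To estimate $u_k$ we use (5) with $f=\hat u_k$, where $\hat u_0=0$ and $\hat u$ minimizes the $\ell_1$-Laplace objective
$$\frac1{4q^2}\sum_{i=1}^N(\hat u_i-\hat u_{i-1})^2+\sqrt2\sum_{i\in K}|y_i-\hat u_i|. \tag{7}$$
The minimizer is unique and odd in $y$.

*Theorem 4.2:* Let Assumption 2.1 and (6) hold. Suppose the $v_i$ are independent and symmetric, with $\mathbf P(|v_i|\le t)\ge\beta t$ for $0\le t\le1$. Let $0<\alpha<1$ and $\ell=\log(14B/\alpha)$, and assume $56\sqrt{q\ell}\le\beta$. Then, for every $N$ and $k$, the interval for $u_k$ has length at most $364\sqrt{q\ell}/\beta$ with probability at least $1-\alpha$.

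A standard normal contaminated with any symmetric distribution at any rate $p<1$ satisfies the noise condition with $\beta=0.68(1-p)$.

*Proof:* Consider one run. Let $u'$ be the simulated output, and put
$$\tilde u=u-u',\qquad \Delta=\hat u-\tilde u,\qquad r=\sqrt{q\ell},\qquad t=56r/\beta\le1.$$
Then $\theta_b-u_k=\Delta_k$.

Let $D_i=\hat u_{i+1}-\hat u_i$ for $i<N$, and let $D_N=0$. Set $\zeta_i=0$ for $i\notin K$. For $i\in K$, set $\zeta_i=1$ if $v_i\le t$ and $\zeta_i=-1$ otherwise. The $\zeta_i$ are independent, with means at least $\beta t/2=28r$. The optimality conditions for (7) give
$$\Delta_i>t\quad\Longrightarrow\quad D_i-D_{i-1}\ge2\sqrt2\,q^2\zeta_i . \tag{8}$$

We claim that, except with probability $7e^{-\ell}$, every interval $W\subset\{1,\dots,N\}$ that contains $k$ or $k+1$ satisfies
$$\Big|\sum_{i\in W}(\tilde u_i-\tilde u_{i-1})\Big|\le14r(1+q|W|),\qquad \sum_{i\in W}\zeta_i\ge\frac{14r}q(q|W|-1). \tag{9}$$
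For an integer $m\ge1$, all such intervals with $|W|\le m/q$ lie in one window of at most $2m/q$ indices. Apply the maximal inequality for exponential supermartingales from the start of that window. By (6), the partial sums of the increments of $\tilde u$ have absolute value at most $4m\sqrt q+2\sqrt2\,mr\le7mr$, except with probability $2e^{-m\ell}$. The centered partial sums of the $\zeta_i$ have absolute value at most $2mr/q$, except with the same probability. An interval sum is a difference of two partial sums. Taking $m=\lceil q|W|\rceil$ and summing the failure probabilities over $m$ proves (9).

Assume (9), and suppose that $\Delta_k>t+126r$. Put $A=28\sqrt2\,rq$. We move to the right from $k$ if $D_k>A$, and to the left otherwise. As long as $\Delta>t$ at the indices involved, (8) and (9) give, respectively,
$$D_{k+i}>Aqi\qquad\text{or}\qquad -D_{k-i}\ge A(qi-2). \tag{10}$$
In either case, if $\Delta>t$ at the first $j$ indices visited, starting with $k$, then
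$$\hat u_{k\pm j}-\hat u_k\ge A(qj^2/2-2j).$$
With $\tau=qj$, this and (9) yield
$$\Delta_{k\pm j}\ge\Delta_k+14r\big[\sqrt2\tau^2-(4\sqrt2+1)\tau-1\big]\ge\Delta_k-126r>t .$$
By induction, $\Delta>t$ all the way to the end of the record. On the right, (10) then contradicts $D_N=0$. On the left, it contradicts $\Delta_0=0$.

Since $\beta\le1$, we conclude that $\Delta_k\le182r/\beta$. The law of $\Delta_k$ is symmetric, so $|\Delta_k|\le182r/\beta$ except with probability $14e^{-\ell}$. A union bound over the $B$ runs completes the proof. ∎

## V. Linear Models With Little Redundancy

Some models cannot afford to estimate two trajectories, or to lose half of their data. In linear models a smaller sacrifice is enough.

Assume (S), and let
$$z=Hx+v,\qquad x=x^\circ+\Sigma^{1/2}\xi,\qquad\theta=c^Tx. \tag{11}$$
Here $H$ and $\Sigma$ are known, and $\xi$ is standard normal and independent of $v$. The vector $x^\circ$ is an unknown fixed element of a known subspace $\mathcal N$. The case $\mathcal N=\{0\}$ contains the centered linear version of (1). The case $\Sigma=0$ is fixed-design regression.

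An estimator $f(K,y_K)$, using the time points in $K$, is *odd and equivariant* if
$$f(K,-y_K)=-f(K,y_K),\qquad f\big(K,[y+Hu]_K\big)=f(K,y_K)+c^Tu\quad(u\in\mathcal N).$$
It may abstain on a fixed family of sets $K$. When $\mathcal N=\{0\}$, the odd part of any estimator qualifies.

*Algorithm 5.1: The Thinned Smoother:*

1) (Initialize) Choose $0<\eta\le1/2$ and $B\ge2$. Set $a=\eta/(1-\eta)$.

2) (Thin) For each $b$, form $K_b$ by deleting each time point independently with probability $\eta$. Independently draw $x^b\sim\mathbf N(0,a\Sigma)$.

3) (Smooth) Set $\theta_b=c^Tx^b+f(K_b,[z-Hx^b]_{K_b})$.

4) (Report) Return $I=[\min_b\theta_b,\max_b\theta_b]$, or $I=\mathbf R$ if a run abstains.

The counting argument of Section III does not apply when $\eta<1/2$. We replace it with Borell's reverse hypercontractive inequality.

*Lemma 5.1 ([5]; see also [14]):* Let $(\omega_i,\omega_i^*)$ be finitely many independent pairs. Suppose each is a pair of uniform signs, or a jointly normal pair of standard normals, with correlation $1-2\eta\in[0,1)$. Then for all sets $A$ and $A'$,
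$$\mathbf P(\omega\in A,\ \omega^*\in A')\ge[\mathbf P(\omega\in A)\,\mathbf P(\omega^*\in A')]^{1/(2\eta)} .$$

This is the indicator case of $\mathbf E[F(\omega)G(\omega^*)]\ge\|F\|_{2\eta}\|G\|_{2\eta}$ for $F,G\ge0$. That inequality holds for each type of coordinate, and passes to mixed products by integrating one coordinate at a time.

*Theorem 5.1:* In model (11) with noise satisfying (S), for every odd and equivariant estimator,
$$\mathbf P(\theta\notin I)\le2\,(2\eta/B)^{a}\le 2B^{-a}.$$

*Proof:* As in Theorem 3.1, write $v_k=s_kv_k^\circ$ with uniform signs independent of $v^\circ$, and condition on $v^\circ$. The remaining randomness in the data is $\omega=(\xi,s)$.

One run uses a set $K$ and a draw $\sqrt a\,\Sigma^{1/2}\xi'$, with $\xi'$ standard normal. By equivariance, its error is
$$e=f\big(K,[H\tilde x+v]_K\big)-c^T\tilde x,\qquad \tilde x=\Sigma^{1/2}(\xi-\sqrt a\,\xi').$$
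Set $e=0$ if the run abstains. Define $p(\omega)=\mathbf P(e\le0\mid\omega)$. Oddness gives $\mathbf P(e\ge0\mid\omega)=p(-\omega)$. The probability that $I$ lies strictly above $\theta$ is $\mathbf E(1-p)^B$.

We construct a second data set on which the run makes the same error. Let $s^*$ agree with $s$ on $K$ and with $-s$ elsewhere. Let $(\xi^*,\xi'^*)$ be the orthogonal reflection of $(\xi,\xi')$ that fixes $\xi-\sqrt a\,\xi'$ and negates $\sqrt a\,\xi+\xi'$. Then
$$\xi^*=\frac{(1-a)\xi-2\sqrt a\,\xi'}{1+a},\qquad \frac{1-a}{1+a}=1-2\eta .$$
Thus $\omega$ and $\omega^*=(\xi^*,s^*)$ satisfy Lemma 5.1. The map $(\omega,K,\xi')\mapsto(\omega^*,K,\xi'^*)$ preserves both the probability law and the value of $e$.

For any set $A$ of probability $\mu$, it follows that
$$\begin{aligned}
\mu^{1/\eta}&\le\mathbf P(\omega\in A,\ -\omega^*\in A)\\
&\le\mathbf P(\omega\in A,\ e\le0)+\mathbf P(-\omega^*\in A,\ e\ge0)=2\,\mathbf E[p\,1_A].
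\end{aligned} \tag{12}$$

Let $U$ be uniform on $[0,1]$ and let $W=U^{1/a}/(2\eta)$. Since $1/a=1/\eta-1$, we have $\mathbf E[W1_{U\le\mu}]=\mu^{1/\eta}/2$. Apply (12) to $A=\{p<t\}$ to get
$$\mathbf E(t-p)_+\le t\mu-\mu^{1/\eta}/2=\mathbf E[(t-W)1_{U\le\mu}]\le\mathbf E(t-W)_+ .$$
For $w\ge0$,
$$(1-w)_+^B=\int_0^1B(B-1)(1-t)^{B-2}(t-w)_+\,dt .$$
Therefore
$$\mathbf E(1-p)^B\le\mathbf E(1-W)_+^B\le\Big(\frac{2\eta}B\Big)^a\int_0^\infty e^{-u^{1/a}}du .$$
The integral is the gamma function at $1+a$, which is at most one because $0<a\le1$. The other endpoint is symmetric. ∎

*Remark 5.1 (The Exponent Is Sharp):* Take the sample mean of $N$ independent $\mathbf N(\theta,1)$ measurements. As $N\to\infty$, the errors $\sqrt N(\theta_b-\theta)$ converge jointly to $Z_0+\sqrt aZ_b$, with independent standard normal $Z_b$. The limiting interval misses if $Z_0>\sqrt{2a\log B}$ and all $Z_b\ge-\sqrt{2\log B}$. This has probability $B^{-a-o(1)}$ as $B\to\infty$.

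*Remark 5.2 (Regression):* Let $\Sigma=0$, and let $H$ be an $N\times d$ matrix in which any $d$ rows are independent. If $d\le(1-\eta-t)N$ with $t>0$, Hoeffding's inequality shows that all runs have full rank, except with probability $Be^{-2t^2N}$. Theorem 5.1 thus gives bounded finite-sample intervals for robust regression with $d/N$ arbitrarily close to one. Splitting the sample, or doubling a generic design as in [11] and [20], requires $d$ to be at most about $N/2$. Those two papers treat exchangeable errors, whereas Theorem 5.1 needs symmetry.

## VI. Comparison With the Gaussian Smoother

Consider the linear version of (1), with $x_k\in\mathbf R^n$, $\mathcal N=\{0\}$, and $\Sigma$ nonsingular. The *nominal* noise is independent with $v_k\sim\mathbf N(0,R_k)$, where $R_k$ is positive definite. Let $J_k$ be the information matrix for $x$ contributed by $z_k$, and define
$$J=\Sigma^{-1}+\sum_kJ_k,\qquad \sigma_T^2=c^T\Big(J-\sum_{k\in T}J_k\Big)^{-1}c,\qquad\sigma=\sigma_\emptyset .$$
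Thus $\sigma^2$ is the Kalman smoother variance of $\theta$. Let $\Phi$ be the standard normal distribution function.

*Theorem 6.1:* Let $I$ be any interval with coverage at least $1-\delta$ for all independent symmetric noise. For every set $T$ of time points with $2^{|T|}\delta<1/2$, its expected length under nominal noise is at least
$$2\,\sigma_T\,\Phi^{-1}\big(1-2^{|T|}\delta\big).$$

*Proof:* Put $\gamma=\Phi^{-1}(1-2^{|T|}\delta)$ and fix $t\in\mathbf R$. Choose $u$ with
$$c^Tu=t\sigma_T,\qquad u^T\Big(J-\sum_{k\in T}J_k\Big)u=t^2 .$$
For each $k\in T$, add $\pm(Hu)_k$ to the nominal noise, with independent fair signs. This noise is independent and symmetric. Conditionally on all these signs being negative, $I$ misses with probability at most $2^{|T|}\delta$.

Under that conditioning, put $\bar x=x-u$. The pair $(\bar x,\,z-H\bar x)$ has the nominal Gaussian law shifted by Mahalanobis distance $|t|$, and a miss is the event $c^T\bar x+t\sigma_T\notin I$. The Neyman–Pearson lemma therefore gives, under the nominal law,
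$$\mathbf P(\theta+t\sigma_T\in I)\ge\Phi(\gamma-|t|).$$
Integrating over $t$, as in Pratt [16], bounds the expected length below by $2\sigma_T\mathbf E(\gamma-Z)_+\ge2\sigma_T\gamma$, where $Z$ is standard normal. ∎

*Theorem 6.2:* Run Algorithm 5.1 with the Gaussian Kalman smoother for prior covariance $(1+a)\Sigma$, and let the noise be nominal. Let $\lambda=\max_k\|J^{-1/2}J_kJ^{-1/2}\|$ be the largest leverage, and let $0<t<1$. With probability at least $1-BNn\,e^{-t^2/(4\lambda)}$ over the sets $K_b$, the conditional expected length of $I$ is at most
$$2\sigma\sqrt{2\log B\cdot\frac{a+t}{1-t}} .$$

*Proof:* Given the sets $K_b$, the error $\theta_b-\theta$ is centered normal with variance
$$\sigma_b^2=c^T\Big[(1-\eta)\Sigma^{-1}+\sum_{k\in K_b}J_k\Big]^{-1}c .$$
Let $\hat\theta=\mathbf E[\theta\mid z]$. The error $\hat\theta-\theta$ is independent of $z$ and of the simulated variables. Hence $\theta_b-\hat\theta$ is centered normal with variance $\sigma_b^2-\sigma^2$. The expected range of these $B$ variables is at most $2\sqrt{2\log B}\,\max_b(\sigma_b^2-\sigma^2)^{1/2}$.

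The matrix Chernoff inequality [18] concerns a sum of independent positive semidefinite $d\times d$ matrices of norm at most $\lambda$. If the sum has mean $\mu I$, its least eigenvalue is below $(1-t)\mu$ with probability at most $d\,e^{-t^2\mu/(2\lambda)}$. Apply this to the bracketed matrix conjugated by $J^{-1/2}$, splitting the deterministic term into small pieces. Here $\mu=1-\eta\ge1/2$. With the stated probability, $\sigma_b^2\le\sigma^2(1+a)/(1-t)$ for all $b$, which gives the result. ∎

Take $B=\lceil(2/\delta)^{1/a}\rceil$, so that the coverage is at least $1-\delta$. As $\delta\to0$ and $t/a\to0$, the bound of Theorem 6.2 and the bound of Theorem 6.1 with $T=\emptyset$ both equal
$$(1+o(1))\,2\sigma\sqrt{2\log(1/\delta)} .$$
Such a $t$ can be chosen with vanishing exceptional probability when $\lambda\log(BNn)/a^2\to0$. In this regime, validity for all symmetric noise costs nothing in length to first order.

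*Remark 6.1 (Optimality of Theorem 4.2):* Take a Gaussian random walk with step variance $q^2\le1$ and unit measurement noise, and let $k\ge\lceil1/q\rceil$. The tent function $u$ with peak $u_k=1$ and half-width $\lceil1/q\rceil$ has $u^TJu\le6/q$. Hence $\sigma^2\ge q/6$. For $\delta\le1/4$, Theorem 6.1 forces an expected length of order at least $\sqrt{q\log(1/\delta)}$, even without outliers. Theorem 4.2 attains this order for $B=\lceil2/\delta\rceil$ and fixed $\alpha$ and $\beta$.

*Remark 6.2 (Unstable Dynamics):* At high leverage the Kalman length can be unattainable while half-sampling remains optimal in order. Take $x_k=Gx_{k-1}+w_k$ and $z_k=x_k+v_k$, with $x_0=0$, unit variances, and $1<G<2$. Let $\theta=x_N$, $\kappa=\log_2G$, $\delta\le1/8$, and $N\ge\log_2(1/\delta)$.

Let $T$ be the last $\lfloor\log_2(1/(4\delta))\rfloor$ time points. Then $\sigma_T\ge G^{|T|-1}$, and Theorem 6.1 gives an expected length of order at least $\delta^{-\kappa}$.

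For $\eta=1/2$, let $j$ be the number of consecutive deletions at the end of a run. Then $\mathbf P(j\ge i)\le2^{-i}$ and $\sigma_b=O(G^j)$, so $\mathbf P(|\theta_b-\theta|>t)=O(t^{-1/\kappa})$. A union bound and integration give an expected length of $O(B^\kappa)$. This is $O(\delta^{-\kappa})$ for $B=\lceil2/\delta\rceil$.

## VII. Conclusion

Injecting a scrambled simulated trajectory gives any smoother finite-sample confidence sets in nonlinear models with unknown symmetric or exchangeable measurement noise. The confidence intervals sought in [1] can thus be obtained from the optimization method itself, without sampling the posterior. The question in [1] about proposal densities is not addressed here.

The guarantees have three limits. Coverage is an average over the state process, whose law must be correct, apart from the fixed component allowed in Section V. The noise must be independent of the state, so adaptive attacks are excluded. The size of the sets is governed by the two-trajectory or thinned problem, and optimality has been proved only in the cases of Section VI. It remains open whether the small sacrifice of data achieved in Section V has a counterpart for nonlinear models.
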